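# Cycle cover with longer cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lane covering problem asks for the cheapest way to cover given directed edges of an $n$-point metric by cycles of at most $k$ edges. It is APX-hard, but it becomes easy when the size bound is dropped. We ask how far the bound must be relaxed before one can nearly match the optimum for the original bound. We give a randomized algorithm that uses cycles of at most $k^j\log n$ edges. Its expected cost is at most $1+O(1/j)$ times the value of the set cover LP for cycles of $k$ edges. For every $k\ge 42$, we show that the term $O(1/j)$ is tight relative to this LP. We also show that, unless NP $\subseteq$ BPP, no polynomial-time algorithm using such cycles comes within $1+c/(j\log j)$ of the optimum when $j\ge2$ and $k\ge Cj\log j$, where $c$ and $C$ are absolute constants. In contrast, if the bound is on the length of the cycles, or if all lanes are equally long, then relaxing it by a factor $O(\epsilon^{-2}\log n)$ suffices for the ratio $1+\epsilon$.

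## 1 Introduction

A group of shippers has a list of truckload movements, called *lanes*, and wants to serve them by closed routes of minimum total length. If the routes are unrestricted, this is a minimum cost circulation problem. Work rules, however, limit the number of legs in a route, or its length. This leads to the *lane covering problem* of Ergun, Kuyzu and Savelsbergh [3].

Immorlica, Mahdian and Mirrokni [10] proved that a greedy algorithm is a $(1+\ln 2)$-approximation when cycles have at most $k$ edges, and they obtained the same ratio in the presence of a length bound. They also proved that the problem is APX-hard, and that its set cover LP has integrality gap at least $15/13$ for $k=4$.

In this paper we study the range between the hard problem and the easy one. Suppose an algorithm may use cycles of $K>k$ edges, but is compared with the best solution that uses cycles of $k$ edges. How fast does its ratio approach 1 as $K$ grows?

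The answer is that it does so only logarithmically fast. Write $K=k^j\log n$.

- The ratio $1+O(1/j)$ is achievable in randomized polynomial time, even against the set cover LP (Theorem 4.1).
- For all $k\ge42$ and $j\ge1$, there are instances in which every cover by cycles of at most $K$ edges costs $1+\Omega(1/j)$ times the LP value (Theorem 6.1).
- For $j\ge 2$ and $k\ge Cj\log j$, the ratio $1+c/(j\log j)$ against the integral optimum is not achievable in polynomial time unless NP $\subseteq$ BPP (Theorem 6.2).

Thus, for $k\ge 42$ and small $\epsilon$, cycles of $k^{\Theta(1/\epsilon)}\log n$ edges are necessary and sufficient for rounding the LP within $1+\epsilon$. When $k$ is at least a large multiple of $1/\epsilon$, no efficient method can improve the exponent by more than a factor $O(\log(1/\epsilon))$, unless NP $\subseteq$ BPP. We do not know whether this last factor can be removed.

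A bound on the length behaves quite differently. There, a relaxation by a factor $O(\epsilon^{-2}\log n)$ is enough, and the same holds for the size bound when all lanes have one length (Theorem 5.1). So the exponential dependence on $1/\epsilon$ comes from counting long and short lanes alike.

Our algorithm combines standard tools, and most of the work is in the lower bounds. They rest on a gadget that lets two cycles pass each other if a formula is satisfiable, and forces them to merge if it is far from satisfiable. We nest this gadget over many scales.

**Related Works.** We know of no earlier bicriteria guarantee or bicriteria lower bound for lane covering. The later work that we know of concerns exact methods, heuristics and cost allocation; see, e.g., [14]. Manthey [13] studies restrictions on cycle sizes when vertices, rather than edges, are covered. Relaxed hop bounds are common in network design, where polylogarithmic relaxations give polylogarithmic ratios for many problems [9]. Low-diameter clusterings were used to find short cycles, for other objectives, by Parter and Yogev [15] and by Liu, Sachdeva and Yu [12].

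We use the random partitions of Bartal [1], in the form due to Calinescu, Karloff and Rabani [2], and tour splitting as in Frederickson, Hecht and Kim [7]. Our gadget is in the spirit of the hardness proofs for two-commodity routing by Even, Itai and Shamir [4] and by Fortune, Hopcroft and Wyllie [6]. Unlike theirs, it must have short paths and must withstand solutions that cheat at a price. Gap amplification by random groups of constraints appears in Zuckerman [16]. The idea of placing a cycle at each vertex of a high-girth graph comes from the tight example in [10].

**Structure of the Paper.** Section 2 fixes notation. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 treats length bounds and equal lanes. Section 6 proves the lower bounds, with one probabilistic lemma deferred to the Appendix.

## 2 Problem statement

Let $G$ be a complete bidirected graph on $n$ vertices, with symmetric lengths $\ell_e\ge 0$ that obey the triangle inequality. Let $L$ be a set of directed edges, the lanes. Lanes of length zero can be covered for free, so we assume that there are none. We write $\ell_C$ for the length of a cycle $C$.

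A *cover* is a family of directed cycles whose union contains $L$, and its cost is their total length. It is a *$K$-cover* if every cycle has at most $K$ edges. Closed walks may be used, since they split into cycles. Let $\mathrm{OPT}_k$ be the minimum cost of a $k$-cover, where $k\ge3$. Let $\mathrm{LP}_k$ be the value of the following program, in which $C$ ranges over the cycles with at most $k$ edges:

$$\text{minimize }\sum_C \ell_Cx_C\quad\text{subject to}\quad \sum_{C\ni e}x_C\ge1\ \ (e\in L),\qquad x\ge0. \tag{2.1}$$

Clearly $\sum_{e\in L}\ell_e\le \mathrm{LP}_k\le\mathrm{OPT}_k$. Logarithms are binary unless a base is shown.

## 3 The splitting algorithm

A long tour can be cut into pieces, and each piece can be closed by one extra edge. This is cheap if each piece is much longer than the diameter of the region containing the tour. We therefore confine the tours to clusters, using the next lemma. Put $\beta=2\sum_{i\le n}1/i$.

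**LEMMA 3.1 ([1, 2]).** *For every $\Delta>0$, one can sample in polynomial time a partition of the vertices into clusters of diameter at most $\Delta$, such that every cycle $C$ meets more than one cluster with probability at most $\beta\ell_C/\Delta$.*

*Proof.* Choose a random order of the vertices and a uniform $\rho\in[\Delta/4,\Delta/2]$. Assign each vertex to the first vertex within distance $\rho$ of it. Let $v_1,v_2,\dots$ be the vertices sorted by their distance $d_i$ from $C$. Suppose that $v_i$ is the first vertex in the random order with $d_i\le\rho$, and that $C$ is split. Then $v_i$ precedes $v_1,\dots,v_{i-1}$, and $d_i\le\rho<d_i+\ell_C/2$. These two events are independent, with probabilities $1/i$ and at most $2\ell_C/\Delta$. Now sum over $i$. $\square$

Inside a cluster we ignore the size bound. For $L'\subseteq L$, compute a minimum length perfect matching from the heads of the lanes in $L'$ to their tails. The lanes and the matching edges form closed walks, which we call the *tours* of $L'$.

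**LEMMA 3.2.** *The tours of $L'$ cost no more than any fractional circulation in $G$ that has value at least 1 on every lane of $L'$.*

*Proof.* Subtract one unit from every lane of $L'$. What remains is a flow from the heads to the tails. Decomposing it into paths and shortcutting them gives a fractional perfect matching of no greater cost. The bipartite matching polytope is integral. $\square$

The algorithm has two parameters, $W>1$ and $0<\epsilon\le1$. Let $s=\lceil\beta W/\epsilon^2\rceil$.

**ALGORITHM 3.1.**

- Choose $\theta\in[0,1)$ uniformly and put $R_i=W^{i+\theta}$ for $i\in\mathbb Z$. Call $(R_{i-1},R_i]$ the $i$-th *band*.
- For each band $i$ containing the length of a lane, sample a partition from Lemma 3.1 with $\Delta_i=\beta R_i/\epsilon$.
  - For each cluster, the lanes of band $i$ with both ends in the cluster form a *group*. Compute its tours.
  - Cut each tour with more than $s$ lanes into runs of $s$ consecutive lanes, the last run possibly shorter. Close each run by one edge.
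- Cover each lane that is in no group by a cycle of two edges.

The algorithm runs in polynomial time and returns a $2s$-cover. It does not need to solve (2.1).

## 4 Analysis

We bound the cost before the tours are cut, and then the cost of cutting them. The loss from the bands turns out to be the entropy of the edge lengths along a cycle.

**LEMMA 4.1.** *The tours and the two-edge cycles have expected total length at most $(1+2\epsilon+2\log_Wk)\,\mathrm{LP}_k$.*

*Proof.* Let $x$ be an optimal solution of (2.1). For a lane $e\in C$, call the pair $(C,e)$ *kept* if $\ell_e$ and $\ell_C$ lie in the same band and $C$ lies in one cluster of that band's partition. Otherwise call it *lost*. By the choice of $\theta$ and Lemma 3.1,

$$\Pr[(C,e)\text{ is lost}]\le\log_W(\ell_C/\ell_e)+\epsilon .$$

Let $\lambda_e$ be the sum of $x_C$ over the lost pairs $(C,e)$.

For the group of band $i$ and cluster $P$, form a circulation as follows. Take every cycle $C$ inside $P$ whose length is in band $i$, with weight $x_C$. Add the two-edge cycle of every lane $e$ of the group, with weight $\lambda_e$. This circulation has value at least 1 on every lane of the group.

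Each cycle $C$ serves at most one group, and a lane in no group has $\lambda_e\ge1$. By Lemma 3.2, the total length is at most $\mathrm{LP}_k+2\sum_e\lambda_e\ell_e$. Finally,

$$\mathbb E\sum_{e\in L}\lambda_e\ell_e\le\sum_Cx_C\ell_C\Big(\epsilon+\sum_{e\in C}\frac{\ell_e}{\ell_C}\log_W\frac{\ell_C}{\ell_e}\Big)\le(\epsilon+\log_Wk)\,\mathrm{LP}_k,$$

because the inner sum is the entropy of a distribution on at most $k$ edges. $\square$

**LEMMA 4.2.** *Cutting the tours adds at most $2\epsilon\,\mathrm{LP}_k$.*

*Proof.* A tour of band $i$ with $t>s$ lanes yields at most $2t/s$ runs. Closing them costs at most $2t\Delta_i/s\le2\epsilon tR_{i-1}$. This is at most $2\epsilon$ times the total length of the lanes of the tour. $\square$

Together the two lemmas give our upper bound.

**THEOREM 4.1.** *For every $k\ge3$ and every integer $j\ge14$, Algorithm 3.1 with $W=k^{j/2}$ and $\epsilon=1/j$ returns a $(k^j\log n)$-cover of expected cost at most $(1+8/j)\,\mathrm{LP}_k$.*

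*Proof.* The ratio is at most $1+4\epsilon+2\log_Wk=1+8/j$. Since $\beta\le4\log n$, we have $2s\le10j^2k^{j/2}\log n$. For $j\ge14$ we have $10j^2\le3^{j/2}\le k^{j/2}$. $\square$

For $j<14$, two-edge cycles already give the ratio 2. So the ratio is $1+O(1/j)$ for all $j\ge 1$.

**REMARK 1.** In a metric of doubling dimension $d\ge1$, the centers in Lemma 3.1 may be restricted to a $\Delta/4$-net, as in [8]. Only $2^{O(d)}$ of them can reach a cycle of length at most $\Delta$, so we can take $\beta=O(d)$. In the Euclidean plane, for example, cycles of $k^{O(1/\epsilon)}$ edges give the ratio $1+\epsilon$, independently of $n$.

## 5 Extensions

When a single scale suffices, the bands are not needed and the relaxation becomes polynomial in $1/\epsilon$.

**THEOREM 5.1.** *For $0<\epsilon\le1$, the following can be found in randomized polynomial time.*

*(a) Given a bound $B\ge2\max_{e\in L}\ell_e$, a cover by cycles of length $O(\epsilon^{-2}B\log n)$ whose expected cost is at most $1+\epsilon$ times that of the best fractional cover by cycles of length at most $B$.*

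*(b) If all lanes have the same length, an $O(\epsilon^{-2}k\log n)$-cover of expected cost at most $(1+\epsilon)\,\mathrm{LP}_k$.*

*Proof.* (a) Sample one partition with $\Delta=\beta B/\epsilon$, and form one group for each cluster. Cover the remaining lanes by two-edge cycles. A cycle of length at most $B$ is split with probability at most $\epsilon$, so the proof of Lemma 4.1 gives the factor $1+2\epsilon$ before cutting.

Cut a tour of length $\lambda>\Delta/\epsilon$ greedily, ending a piece as soon as its length reaches $\Delta/\epsilon$. There are at most $2\epsilon\lambda/\Delta$ pieces, and closing them costs at most $2\epsilon\lambda$. The resulting cycles have length $O(\Delta/\epsilon)$, and the ratio is at most $(1+2\epsilon)^2$. Now rescale $\epsilon$.

(b) Let the lanes have length 1. In (2.1), a cycle longer than $2k$ can be replaced by two-edge cycles on its lanes. So (a) applies with $B=2k$. Each output cycle has $O(\epsilon^{-2}k\log n)$ lanes, and lanes make up a constant fraction of its edges. $\square$

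## 6 Lower Bounds

We build a hierarchy of rings, in which a ring at one scale is attached to about $k$ rings at the next smaller scale. Two attached rings meet in a *switch*. If traffic goes straight through the switches, each ring is covered by short cycles. If it is forced to cross, the rings merge into very long cycles. Undoing the merges then costs a constant times the weight of one level of the hierarchy, and there are $\Theta(j)$ levels.

### 6.1 Switches

A *gate* has six points: *entries* $a_1,a_2$, *exits* $z_1,z_2$, and two points $p,q$ joined by the lane $p\to q$. Consecutive points in the sequence

$$p,\ a_1,\ z_2,\ a_2,\ z_1,\ q$$

form *tight* pairs. The gates are arranged in *circles*, which are cyclic sequences of at least two gates. The point $q$ of each gate also forms a tight pair, called a *link*, with the point $p$ of the next gate in its circle.

Let $M$ be a matching of tight pairs. A gate is *intact* if $M$ covers its six points. According to whether $p$ is matched with $a_1$, an intact gate is in one of two states.

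- **State 0.** $M$ contains $a_1p$, $a_2z_2$ and $qz_1$. This gives the routes $a_1\to p\to q\to z_1$ and $a_2\to z_2$.
- **State 1.** $M$ contains $a_1z_2$, $a_2z_1$ and both links of the gate. This gives the routes $a_1\to z_2$ and $a_2\to z_1$.

The link between two consecutive intact gates shows that they have the same state.

We combine gates into *networks*, each with two entries and two exits. Given any states for its gates, a network is *straight* if the route from $a_i$ ends at $z_i$ for $i=1,2$, and *crossed* otherwise. A single gate is a network, and there are three operations.

- *Negation* exchanges the names of the two exits.
- *Concatenation* of $A$ and $A'$ adds the lanes $z_i(A)\to a_i(A')$ for $i=1,2$. The result is crossed if and only if exactly one of $A,A'$ is.
- *Conjunction* of $A$ and $A'$ adds the lanes $z_2(A)\to a_1(A')$ and $z_1(A')\to a_2(A)$. The new entries are $a_1(A),a_2(A')$ and the new exits are $z_1(A),z_2(A')$. Following the route from $a_1(A)$ shows that the result is crossed if and only if both $A$ and $A'$ are.

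Reading "state 1" and "crossed" as "true", we can therefore evaluate any Boolean formula with one gate for each leaf.

A *switch* consists of $h$ gates, arranged in circles and also partitioned into $N$ networks called *tests*. It has four further points, the *ports* $\mathrm{in}_1,\mathrm{out}_1,\mathrm{in}_2,\mathrm{out}_2$. For each test and $i=1,2$, it has lanes from $\mathrm{in}_i$ to the entry $a_i$, and from the exit $z_i$ to $\mathrm{out}_i$. We call $(\mathrm{in}_i,\mathrm{out}_i)$ *side* $i$ of the switch.

Tight pairs have length 1 and all other pairs have length 2. Each of the $6h$ *inner points* of the gates is an end of exactly one lane. There are $3h+2N$ lanes, all of length 2.

Let $\kappa(M)$ be the number of inner points missed by $M$. A test is intact if all its gates are. The switch is *$\eta$-sound* if, for every matching $M$ of tight pairs, all but at most $\eta N+3\kappa(M)$ tests are intact and crossed.

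### 6.2 The instance

Fix a switch and integers $b\ge2$ and $T\ge0$. A copy of the switch at *scale* $w$ has all its lengths multiplied by $w$.

A *block of level $i$* starts with a copy at scale $b^i$, whose ports $\mathrm{in}_1,\mathrm{out}_1$ are the *terminals* of the block. If $i=0$, we identify $\mathrm{out}_2$ with $\mathrm{in}_2$. If $i\ge1$, we connect $b$ blocks of level $i-1$ in series from $\mathrm{out}_2$ to $\mathrm{in}_2$. Connecting always means identifying an out-port with the next in-port.

Let $Y$ be a connected cubic graph on $y$ vertices with girth at least $g=\frac12\log y$. For all large even $y$, such a graph can be found in randomized polynomial time [11, Theorem 1.1]. For each edge of $Y$, take a copy at scale $b^T$ and give one side to each end of the edge. At each vertex of $Y$, connect its three sides and three new blocks of level $T$ alternately in a cycle.

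Every side now lies on exactly one *ring*, that is, a cyclically connected sequence of sides. A ring has $6$, $b+1$ or $1$ sides.

Let $\Gamma$ be the union of the weighted complete graphs on the copies. Our instance is the shortest path metric of $\Gamma$, with the lanes of all the copies. A lane at scale $w$ still has length $2w$. Indeed, it has an inner end, and a path from there can leave the copy only after an edge of length $2w$ to a port.

The sum of the scales of all copies is $\omega=3yb^T(T+\frac32)$. Put

$$\Lambda=(9h+4N)\,\omega\le13h\,\omega .$$

This is the cost of traversing all lanes together with a perfect matching of tight pairs in every copy.

The number of vertices is at most $y$ times a quantity independent of $Y$. We take $y$ at least as large as that quantity, so that $g\ge\frac14\log n$. Consequently,

$$b^T>8k^j\quad\Longrightarrow\quad k^j\log n<gb^T/2. \tag{6.1}$$

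### 6.3 The cost of short cycles

Fix a cover. For each lane, call one of its traversals *loaded*. Replace every other traversal of an edge by a shortest path in $\Gamma$, and call the edges of these paths *empty steps*. The cycles become closed walks in $\Gamma$ with the same lengths.

Let $d(v)$ be the number of empty steps incident to an inner point $v$. Since the walks are closed, $d(v)\ge1$. An empty step is *regular* if it is a tight pair with $d=1$ at both ends. In each copy, the regular steps form a matching $M$.

Cut the walks at every visit to a port, ignoring walks that visit none. Each piece lies in one copy, and we call it a *passage*. A passage is *good* if it consists of loaded lanes and regular steps and follows a route through a test that is intact and crossed under $M$. Otherwise it is *bad*. A good passage leads from $\mathrm{in}_1$ to $\mathrm{out}_2$, or from $\mathrm{in}_2$ to $\mathrm{out}_1$.

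**LEMMA 6.1.** *Suppose the empty steps of a copy at scale $w$ have total length $w(3h+\xi)$. Then $\xi\ge0$. If the switch is $\eta$-sound, the copy has at most $2\eta N+52\xi$ bad passages.*

*Proof.* Take $w=1$. Counting the ends of the empty steps gives

$$\xi=\sum_{\text{empty steps}}\Big(\text{length}-\tfrac12\,\#\text{inner ends}\Big)+\sum_v\frac{d(v)-1}2 .$$

A tight step contributes 0 to the first sum, and any other step contributes at least 1. A point with $d(v)\ge2$ contributes at least $d(v)/4$ to the second sum. Hence $\xi\ge0$, and at most $4\xi$ empty steps are irregular. Every inner point missed by $M$ lies on an irregular step, so $\kappa(M)\le8\xi$.

At most $4\xi$ passages contain an irregular step. Any other passage begins with one of the two loaded lanes entering some test. If that test is intact and crossed, the passage is forced to follow its route and is good. So at most $4\xi+2(\eta N+24\xi)$ passages are bad. $\square$

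Call a lane *marked* if it leaves the port $\mathrm{in}_1$ of a block of level 0 and belongs to that block. For a walk $Z$, let $\mu(Z)$ be its number of loaded marked lanes. Let $\delta(Z)$ be the sum of the scales of its bad passages. The next lemma is the heart of the proof.

**LEMMA 6.2.** *If $\mu(Z)<gb^T/2$, then $\delta(Z)\ge\mu(Z)/3$.*

*Proof.* Apart from the identified ports at level 0, each port $\pi$ lies in two consecutive copies on a ring. Let $f(\pi)$ be the net flow of $Z$ from $\pi$ into the later copy. This integer is also the net flow into $\pi$ from the earlier copy.

Consider a copy $S$ with four distinct ports, and let $\mathrm{bad}(S)$ be the number of bad passages of $Z$ in it. The difference $f(\mathrm{in}_1)-f(\mathrm{out}_2)$ equals the number of passages in $S$ that start in $\{\mathrm{in}_1,\mathrm{out}_2\}$, minus the number that end there. Good passages contribute zero, so

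$$|f(\mathrm{in}_1)-f(\mathrm{out}_2)|\le\mathrm{bad}(S). \tag{6.2}$$

*The blocks.* A block $Q$ meets the rest of $\Gamma$ only at its terminals. So $f$ has the same value at both, which we denote by $f(Q)$. Let $\mu_Q$ and $\delta_Q$ be the parts of $\mu(Z)$ and $\delta(Z)$ that come from $Q$. We claim that a block of level $i$ satisfies

$$|\mu_Q-b^if(Q)|\le\delta_Q. \tag{6.3}$$

For $i=0$, a good passage contributes 0 to $\mu_Q-f(Q)$, and a bad one contributes $-1$, $0$ or $1$.

For $i\ge1$, let $S$ be the top copy of $Q$. The $b$ sub-blocks $Q'$ are in series, so they all have $f(Q')=f(\mathrm{out}_2)$. By induction and (6.2),

$$|\mu_Q-b^if(Q)|\le\sum_{Q'}\delta_{Q'}+b^i\,|f(\mathrm{out}_2)-f(\mathrm{in}_1)|\le\sum_{Q'}\delta_{Q'}+b^i\,\mathrm{bad}(S)=\delta_Q .$$

*The graph $Y$.* From now on $Q$ ranges over the blocks of level $T$. Write $\delta(Z)=\delta'+\delta''$, where $\delta'=\sum_Q\delta_Q$ and $\delta''$ comes from the copies on the edges of $Y$. We may assume $\delta'<\mu(Z)$. By (6.3),

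$$\mu(Z)-\delta'\le b^T\sum_Q|f(Q)|\le\mu(Z)+\delta'<gb^T. \tag{6.4}$$

Let $U$ be the set of vertices of $Y$ that have a block with $f(Q)\ne0$. Then $|U|<g$, so $U$ induces a forest.

For an edge $uv$, let $F(u,v)=f(\mathrm{in})-f(\mathrm{out})$, evaluated on the side of its copy that belongs to $u$. Conservation of flow in that copy gives $F(v,u)=-F(u,v)$. Also, $F(u,v)$ is the difference between the values of two consecutive blocks on the ring of $u$. Hence the three values $F(u,\cdot)$ sum to zero, and they all vanish when $u\notin U$.

So $F$ is a circulation supported on a forest, and therefore $F=0$. It follows that the three blocks at $u$ have a common value $\phi(u)$.

For every integer $t\ge1$, the set $U_t=\{u:|\phi(u)|\ge t\}$ induces a forest in a cubic graph, so at least $|U_t|$ edges leave it. Summing over $t$ gives $\sum_{uv}|\phi(u)-\phi(v)|\ge\sum_u|\phi(u)|$. Now (6.2) and (6.4) give

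$$\delta''\ge b^T\sum_{uv}|\phi(u)-\phi(v)|\ge\frac{b^T}3\sum_Q|f(Q)|\ge\frac{\mu(Z)-\delta'}3 .$$

Thus $\delta'+\delta''\ge\mu(Z)/3$. $\square$

**LEMMA 6.3.** *Every cover costs at least $\Lambda$. Suppose the switch is $\eta$-sound with $\eta\le1/(12T+18)$. Then a cover in which every cycle has fewer than $gb^T/2$ lanes costs at least*

$$\Big(1+\frac{N}{676\,(6T+9)\,h}\Big)\Lambda .$$

*Proof.* The cost is $\Lambda+X$, where $X$ is the sum of $w\xi$ over all copies. By Lemma 6.1, $X\ge0$. There are $3yb^TN$ marked lanes, so Lemmas 6.2 and 6.1 give

$$\frac{2N\omega}{6T+9}=yb^TN\le\sum_Z\delta(Z)\le2\eta N\omega+52X .$$

Hence $X\ge N\omega/(52(6T+9))$. The claim follows from $\Lambda\le13h\omega$. $\square$

### 6.4 Integrality gap

A switch with only two gates shows that Theorem 4.1 is tight.

**THEOREM 6.1.** *There is a constant $c>0$ such that, for all integers $k\ge42$ and $j\ge1$, there are arbitrarily large instances in which every $(k^j\log n)$-cover costs at least $(1+c/j)\,\mathrm{LP}_k$.*

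*Proof.* Take one circle of two gates. Let the only test be the negation of their concatenation. If $\kappa(M)=0$, the two gates have the same state and the test is crossed. So this switch is 0-sound, with $N=1$ and $h=2$.

Let $b=\lfloor k/7\rfloor-1$ and $T=3j+2$. Then $b\ge5$ and $b^3\ge k$, so $b^T>8k^j$. By (6.1) and Lemma 6.3, every $(k^j\log n)$-cover costs at least $(1+c/j)\Lambda$.

It remains to show that $\mathrm{LP}_k\le\Lambda$. Give the two gates the states $(0,1)$ in every copy, ignoring the links. The test is then straight, and each side is traversed by a path with at most 7 edges. Joining these paths along the rings gives cycles with at most $7\max(6,b+1)\le k$ edges. Do the same for the states $(1,0)$, and give all these cycles weight $1/2$.

Each lane $p\to q$ now has weight $1/2$, and every other lane has weight 1. In each copy, add with weight $1/2$ the cycle formed by the two lanes $p\to q$ and the two links. Now every lane has weight exactly 1, and all other edges used are tight pairs, of total weight 1 at each inner point. The cost is at most $\Lambda$. $\square$

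### 6.5 Hardness of approximation

Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. Feige [5] proved that, for some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses. We call the latter formulas *far from satisfiable*. The next lemma is proved in the Appendix.

**LEMMA 6.4.** *For every fixed $0<\eta\le1/2$, there are an integer $r=O(\log(1/\eta))$ and a randomized polynomial-time procedure that turns such a formula into a switch. Each test has $3r$ gates, each circle has $O(r/\eta)$ gates, and the following hold.*

*(a) If the formula is satisfiable, the gates can be given states, constant on each circle, that make all tests straight.*

*(b) If it is far from satisfiable, the switch is $\eta$-sound with probability at least $8/9$.*

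**THEOREM 6.2.** *There are constants $c,C>0$ with the following property. Fix integers $j\ge2$ and $k\ge Cj\log j$. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm returns a $(k^j\log n)$-cover of expected cost at most $\big(1+\frac c{j\log j}\big)\mathrm{OPT}_k$.*

*Proof.* Put $T=2j+1$ and $\eta=1/(12T+18)$, and apply Lemma 6.4. Then $r=O(\log j)$, and the circles have $O(j\log j)$ gates. Let $b=\lfloor k/(20r)\rfloor-1$. If $C$ is large enough, then $b\ge\max(9,\sqrt k)$ and each circle has at most $k/2$ gates. In particular $b^T>8k^j$. Build the instance of Section 6.2, which has polynomial size.

Suppose the formula is satisfiable. The states in (a) define a perfect matching of tight pairs. In each copy, this matching and the lanes form $N$ paths along each side, together with some cycles. Each of these paths and cycles is of one of two kinds:

- It stays within one test and has at most $18r+2\le20r$ edges.
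- It is a cycle formed by the links and the lanes $p\to q$ of a circle in state 1, and has at most $k$ edges.

Joining the paths along the rings gives cycles with at most $20r(b+1)\le k$ edges. Thus $\mathrm{OPT}_k\le\Lambda$. Every cover costs at least $\Lambda$, so by Markov's inequality the assumed algorithm finds a cover of cost at most $(1+3c/(j\log j))\Lambda$ with probability at least $2/3$.

Suppose instead that the formula is far from satisfiable. With probability at least $8/9$ the switch is $\eta$-sound. Since $h=3rN$, Lemma 6.3 and (6.1) then show that every $(k^j\log n)$-cover costs at least

$$\big(1+\Omega(1/(rT))\big)\Lambda=\big(1+\Omega(1/(j\log j))\big)\Lambda .$$

For small enough $c$, the algorithm distinguishes the two cases. $\square$

**REMARK 2.** Take $T=0$ and $\eta=1/18$ in this reduction. All lanes then have length 2, and a satisfiable formula gives a cover of cost at most $\Lambda$ by cycles of constant size and length. Lemma 6.3 gives a constant gap against all covers whose cycles have fewer than $\frac18\log n$ lanes. So, unless NP $\subseteq$ BPP, for small fixed $\epsilon$ the factor $\log n$ cannot be replaced by $o(\log n)$ in either part of Theorem 5.1.

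## Appendix

**Proof of Lemma 6.4.** The difficulty is that one missed point lets a variable change its value partway around its circle, and this may affect many tests. We show by counting that, when the tests are random, each change gains only a constant number of tests on average.

Choose $r=O(\log(1/\eta))$ such that

$$r\ge10/\gamma\qquad\text{and}\qquad6e^2r\,\eta^{-2}(1-\gamma/2)^r\le1/10 .$$

Let the formula have $\nu$ variables and $m=5\nu/3$ clauses. By taking $r$ disjoint copies of it, we may assume that $r$ divides $m$.

There are $D=\lceil r/\eta\rceil$ *rounds*. Create a gate for each triple consisting of a variable, a clause containing it, and a round. List the $5D$ gates of each variable round by round, in a fixed order within each round, and close this list into a circle.

In each round, independently, order the clauses at random and divide them into consecutive groups of $r$. For each group, build from its $3r$ gates a test that computes the negation of the conjunction of its clauses. This test is straight exactly when all $r$ clauses are true. We have $N=mD/r\ge\nu/\eta$ and $h=3rN$. A satisfying assignment gives (a).

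Now suppose that the formula is far from satisfiable. Let $\sigma$ be any assignment of states to the gates. A *change* is a gate whose state differs from that of its predecessor in the list. A round is *calm* if it has fewer than $\gamma m/10$ changes. Neither notion depends on the random orders.

In a calm round, consider the truth assignment given by the first gate of each variable in that round. It falsifies at least $\gamma m$ clauses. Fewer than $\gamma m/2$ clauses contain a variable with a change in the round. So at least $\gamma m/2$ clauses are false under $\sigma$ in this round. Consequently, any $t$ prescribed tests in calm rounds are all straight with probability at most $(1-\gamma/2)^{rt}$.

Fix an integer $t$ with $\eta N\le t\le N$. The number of assignments $\sigma$ with at most $t$ changes is at most

$$2^\nu\sum_{i\le t}\binom{3rN}i\le2^t(3er/\eta)^t .$$

There are at most $(e/\eta)^t$ sets of $t$ tests. So the probability that some such $\sigma$ has $t$ straight tests in calm rounds is at most

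$$\big(6e^2r\,\eta^{-2}(1-\gamma/2)^r\big)^t\le10^{-t}.$$

With probability at least $8/9$, this happens for no $t$. Assume so.

Let $M$ be a matching of tight pairs, and put $\kappa=\kappa(M)$. At most $\kappa$ gates are not intact. Going along each list, give each of them the state of its predecessor, or state 0 if it is first. Consecutive intact gates agree, so the resulting $\sigma$ has at most $\kappa$ changes. A test that is not both intact and crossed is of one of three kinds.

- It is not intact. There are at most $\kappa$ such tests.
- It lies in a round that is not calm. There are at most $\frac{10\kappa}{\gamma m}\cdot\frac mr\le\kappa$ such tests.
- It is straight under $\sigma$ and lies in a calm round. Taking $t=\max(\lceil\eta N\rceil,\kappa)$, there are fewer than $t$ such tests, which is trivially true if $t>N$. So there are at most $\eta N+\kappa$.

The total is at most $\eta N+3\kappa$, so the switch is $\eta$-sound. $\square$
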